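# Feasible Sets on Which Decentralized Online Optimization of Smooth Objectives Asymptotically Matches Centralized Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized online optimization model of Lee, Nedić and Raginsky, each agent chooses one block of a joint action and observes the matching block of a gradient. Their $O(\sqrt T)$ regret bounds hold on a product set and carry a network-dependent factor. We determine the compact convex sets on which this factor can be removed when the joint action must be feasible in every round. The objectives are convex and Lipschitz with Lipschitz gradients, and the horizon and a bound on the communication delay are known. Call a set *transfer-free* if all minimizers of any linear cost divide that cost among the agents in the same way. On such a set, for every fixed network, the ratio of the decentralized to the centralized minimax regret tends to one. On every other set, the worst-case coefficient of $\sqrt T$ over $B$-strongly connected digraph sequences is of order $\sqrt B$, with constants depending on the set, even for linear objectives. Products, strictly convex bodies and their intersections are transfer-free, whereas a polytope is transfer-free only if it is a product. For $1$-Lipschitz linear objectives on any connected graph of diameter $\Delta$, we also find the minimax regret at every horizon up to universal constants: it is $\sqrt T+\Delta\ln(1+T/\Delta)$ on the unit ball and $\min\{T,\sqrt{\Delta T}\}$ on the simplex.

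## I. Introduction

Agents that share power, bandwidth or computing capacity often have to act before news from the rest of their network reaches them. Online optimization measures the resulting loss by the regret against the best fixed decision in hindsight. A basic question is how much of this regret is due to the network.

In the most widely studied formulation, the objective is a sum of private functions and every agent proposes a complete decision vector [2]. There the network cannot be removed from the leading term. Wan et al. [3] exhibit graphs on which a negative power of the spectral gap must multiply $\sqrt T$.

In a second formulation, the objective is global and each agent contributes only a part of the decision. The corresponding regret was introduced by Raginsky, Kiarashi and Willett [4]. Building on the dynamics of Li and Marden [5] and on push-sum, Lee, Nedić and Raginsky [1] gave two algorithms, ODA-C and ODA-PS, with regret $O(\sqrt T)$ for smooth objectives. Their coefficient of $\sqrt T$ grows with the inverse spectral gap on static graphs, and with the connectivity period $B$ on time-varying digraphs. Stochastic variants appear in [6]. Recently, Pan et al. [7] added coupled constraints that may be violated in individual rounds, again with an inverse spectral gap in the leading term.

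Our starting point is the way in which [1] forms the joint action: block $i$ is copied from agent $i$'s private estimate. This is automatically feasible because the feasible set is a product. We ask how far the bounds of [1] can be lowered, and how much of the product structure is needed to lower them. Under the smoothness assumptions of [1], with feasibility required in every round, we prove the following.

1. On a transfer-free set and any fixed network, the minimax regret is $1+o(1)$ times the centralized minimax regret (Theorem 2). This includes the setting of [1]. Unlike the algorithms of [1], ours needs the horizon and a bound on the delay, and its guarantee is asymptotic.
2. On every other set, the coefficient of $\sqrt T$ grows as the square root of a communication delay. We identify that delay, up to constants depending on the set, for static graphs with relays and for time-varying digraphs (Theorem 3). Among polytopes, only products escape this growth.
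3. For linear objectives on static graphs, we determine the minimax regret on the simplex and on the ball at every horizon, up to universal constants (Theorem 4). The network enters as a factor in the first case and as an additive logarithmic term in the second.

The closest earlier lower bounds are those of Weinberger and Ordentlich [8] for delayed feedback and of Huang et al. [9] for curved feasible sets. We borrow the repeated losses and interleaved algorithms of [8], and the Bayesian argument and the idea of shrinking the leader from [9]. Their lower bounds do not apply directly, since here every agent sees its own part of the gradient immediately. Smoothness is known to make latency asymptotically negligible for i.i.d. objectives [10], but ours are adversarial. Feasibility at every step has been studied in offline distributed resource allocation [11] and in online learning with central coordination [12], [13]. We know of no earlier characterization of the kind given here. Our upper bound uses the martingale description of minimax regret [14], dual averaging with a smoothed support function [15], [16], and mollification of a value function in the manner of Krylov [17].

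Section II states the model. Section III defines transfers and proves a general lower bound. Section IV presents and analyzes the algorithm for transfer-free sets, and Section V treats all other sets. Section VI gives the finite-horizon results, and Section VII concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm. For a compact convex set $K$, we let $\Pi_K$ be the Euclidean projection onto $K$ and $\operatorname{dist}(\cdot,K)$ the distance to $K$. Its support function is $h(\mu)=\max_{x\in K}\langle\mu,x\rangle$, and $F(\mu)$ is the set of maximizers.

## II. Problem Formulation

There are $n\ge2$ agents, and agent $i$ controls the $i$th block of $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}$. Let $E_i$ be the orthogonal projection onto that block, and put $E_A=\sum_{i\in A}E_i$. The feasible set $K\subset\mathbb R^d$ is compact and convex and has more than one point. The setting of [1] is $K=\mathsf X^n$ for an interval $\mathsf X$.

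We use the two communication models of [1], allowing relays in the first.

- **(G1)** The network is a known connected undirected graph $\mathcal G$. Its vertices are the agents and possibly some relays, which only communicate. We write $d_{\mathcal G}$ for graph distance and $\Delta$ for the largest distance between two agents.
- **(G2)** The network is a sequence of digraphs on the agents. The union of the edges over each window $\{(k-1)B+1,\dots,kB\}$ is strongly connected. The agents know $B$ but not the sequence. We put $\Delta=nB$.

Fix $L>0$ and $0\le G<\infty$. The class $\mathcal F$ consists of all convex functions that are differentiable near $K$ and satisfy the following assumptions. When $G=0$ we call the objectives linear.

**Assumption 1.** $\|\nabla f(x)\|\le L$ for all $x\in K$.

**Assumption 2.** $\|\nabla f(x)-\nabla f(y)\|\le G\|x-y\|$ for all $x,y\in K$.

> **Protocol.** In each round $t=1,\dots,T$:
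>
> (1) Agent $i$ chooses its action $x^i(t)\in\mathbb R^{d_i}$ and a query point $x_i(t)\in K$.
>
> (2) Every vertex sends a message to its out-neighbors.
>
> (3) The environment chooses $f_t\in\mathcal F$, and agent $i$ receives $u_i(t)=E_i\nabla f_t(x_i(t))$.

By flooding, a signal received in round $t$ can be known to all agents at the start of round $t+\Delta+1$. Under (G2), this holds because $nB$ consecutive rounds contain $n-1$ complete windows, and each window informs a new agent until all are informed.

A policy is *admissible* if, for every sequence of objectives and every allowed graph sequence, the joint action $x(t)=(x^1(t),\dots,x^n(t))$ almost surely lies in $K$ in every round. The regret and the minimax regret are
$$
R(T)=\sum_{t=1}^Tf_t(x(t))-\min_{x\in K}\sum_{t=1}^Tf_t(x),\qquad R^*(T)=\inf\sup\mathbb E R(T).
$$
The infimum is over admissible policies, which may depend on $K$, $L$ and $T$. The supremum is over environments and, under (G2), over graph sequences. All our upper bounds are deterministic and hold against adaptive environments. All our lower bounds use linear objectives drawn in advance, and they allow shared randomness and unlimited messages.

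To describe the centralized benchmark, define
$$
W_0=h,\qquad W_{t+1}(z)=\max_{\|g\|\le1}\frac{W_t(z+g)+W_t(z-g)}2,\qquad c(K)=\liminf_{T\to\infty}\frac{W_T(0)}{\sqrt T}. \tag{1}
$$
Let $\rho=\max_{x\in K}\|x\|$. By induction, $W_t$ is convex and $W_t(z+v)\le W_t(z)+h(v)$. Hence $W_t$ is $\rho$-Lipschitz, and its gradient lies in $K$ wherever it exists. Following maximizers in (1) with independent fair signs gives $W_{t+s}(z)=\mathbb EW_t(z+g_1+\dots+g_s)$, where the $g_j$ are martingale differences of norm at most one. Therefore
$$
h\le W_t\le W_{t+s}\le W_t+\rho\sqrt s. \tag{2}
$$
Take such a sequence with $W_T(0)=\mathbb Eh(g_1+\dots+g_T)$, and let $f_t=-L\langle g_t,\cdot\rangle$. Every policy then has expected loss zero, so
$$
R^*(T)\ge LW_T(0). \tag{3}
$$
This bound also applies to a centralized learner that observes each $f_t$ in full. We will see that $c(K)L\sqrt T$ is the exact asymptotic minimax regret of that learner. Translating $K$ changes neither $R^*(T)$ nor $c(K)$.

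## III. Transfers and the Basic Lower Bound

For a linear objective $-\langle\mu,\cdot\rangle$, call $\langle\mu,E_Ax\rangle$ the *share* of the agents in $A$ at the point $x$. Define
$$
\tau(A)=\max\{\langle\mu,E_A(x-x')\rangle:\ \|\mu\|\le1,\ x,x'\in F(\mu)\}.
$$
This is the largest amount that can be moved between $A$ and the other agents without losing optimality. Note that $\tau(\emptyset)=\tau([n])=0$. We say that $K$ is **transfer-free** if $\tau(\{i\})=0$ for every $i$.

Below, a *product* has one compact convex factor per agent. A compact convex set is *strictly convex* if the midpoint of any two distinct points of it is an interior point.

**Lemma 1.**

(a) Let $K=P\cap C$, where $P$ is a product and $C$ is strictly convex or equal to $\mathbb R^d$. Then $K$ is transfer-free.

(b) A polytope is transfer-free if and only if it is a product.

*Proof.* (a) Let $x\ne x'$ belong to $F(\mu)$. Their midpoint is interior to $C$, so it maximizes $\langle\mu,\cdot\rangle$ over $P$ locally, and hence globally. Then $x$ and $x'$ also maximize this function over $P$. Since $P$ is a product, both points maximize every agent's share over $P$, and their shares agree.

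(b) Products are covered by (a). Conversely, let $K$ be a transfer-free polytope. Fix $\mu$, and let $\chi(x)=(\langle\mu,E_ix\rangle)_{i\in[n]}$. For $\lambda\in(0,\infty)^n$, put $\mu_\lambda=\sum_i\lambda_iE_i\mu$. By hypothesis, $\chi$ takes a single value $\chi_\lambda$ on $F(\mu_\lambda)$.

For each vertex $v$, the set $\{\lambda:v\in F(\mu_\lambda)\}$ is relatively closed. Thus $\lambda\mapsto\chi_\lambda$ has finitely many level sets, all relatively closed. By connectedness it is constant, and so $h(\mu_\lambda)=\langle\lambda,\chi_\lambda\rangle$ is linear in $\lambda$. By continuity this extends to $[0,\infty)^n$, which gives $h(\mu)=\sum_ih(E_i\mu)$. The right side is the support function of the product of the projections of $K$. $\square$

Cut the rounds into consecutive *epochs* of length $\ell$, and let $k(t)=\lceil t/\ell\rceil$. For disjoint sets of agents $A$ and $A'$, say that $A$ is *$\ell$-separated* from $A'$ if no signal received in $A$ can affect an action taken in $A'$ during the same epoch.

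Under (G1), this holds whenever $\ell\le d_{\mathcal G}(A,A')+1$. Under (G2), it holds with $\ell=B$ for the sequence that is complete at multiples of $B$ and has no links at other times.

**Theorem 1.** Let $A$ be $\ell$-separated from $A'$, and let $a=E_Aa$ and $b=E_{A'}b$. Let $\zeta_1,\zeta_2,\dots$ be nonnegative random variables, each with finitely many values, such that $\|\zeta_ka+b\|\le1$. Put $\hat\zeta_k=\mathbb E[\zeta_k\mid\zeta_1,\dots,\zeta_{k-1}]$. Then, for all $T\ge1$,
$$
\frac{R^*(T)}L\ \ge\ \mathbb E\,h\Big(\sum_{t=1}^T(\zeta_{k(t)}a+b)\Big)-\sum_{t=1}^T\mathbb E\,h(\hat\zeta_{k(t)}a+b). \tag{4}
$$

*Proof.* Take $f_t=-L\langle\zeta_{k(t)}a+b,\cdot\rangle$, and consider a round $t$ in epoch $k$. Condition on the policy's randomness and on $\zeta_1,\dots,\zeta_{k-1}$. For each possible value $\zeta$ of $\zeta_k$, let $x(t;\zeta)\in K$ be the resulting joint action.

Only agents in $A$ receive signals that depend on $\zeta$. By separation, $\langle b,x(t;\zeta)\rangle$ does not depend on $\zeta$. Among the finitely many points $x(t;\zeta)$, let $y$ maximize $\langle a,\cdot\rangle$. Since $\zeta\ge0$,
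$$
\langle\zeta a+b,x(t;\zeta)\rangle\le\langle\zeta a+b,y\rangle .
$$
The conditional mean of the right side is $\langle\hat\zeta_ka+b,y\rangle\le h(\hat\zeta_ka+b)$. The best fixed action has total loss $-Lh\big(\sum_t(\zeta_{k(t)}a+b)\big)$, and (4) follows. $\square$

The agents in $A$ may learn $\zeta_k$ at once, but this does not help them. Their preferred direction never changes, and only the distant agents can make room for them.

**Corollary 1.** Let $A$ be $\ell$-separated from $A'$. Let $\mu=E_{A\cup A'}\mu$ satisfy $\|\mu\|\le1$, and let $x,x'\in F(\mu)$. Then, for all $T\ge1$,
$$
R^*(T)\ge\frac L8\,|\langle\mu,E_A(x-x')\rangle|\,\sqrt{T\min\{\ell,T\}}.
$$

*Proof.* Apply Theorem 1 with $a=E_A\mu/2$, $b=E_{A'}\mu/2$ and $\zeta_k=1+\sigma_k$, where the $\sigma_k$ are independent fair signs. Put $\Sigma=\sum_{t\le T}\sigma_{k(t)}$. Testing the first term of (4) at $x$ and $x'$ gives
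$$
\frac{R^*(T)}L\ge\mathbb E\max\{\Sigma\langle a,x\rangle,\Sigma\langle a,x'\rangle\}=\tfrac12|\langle a,x-x'\rangle|\,\mathbb E|\Sigma|.
$$
Every weighted sum of independent fair signs satisfies $\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2/2)^{1/2}$ [19]. Here $\mathbb E\Sigma^2\ge T\min\{\ell,T\}/2$, so
$$
\mathbb E|\Sigma|\ge\tfrac12\sqrt{T\min\{\ell,T\}}. \tag{5}
$$
This proves the claim. $\square$

## IV. ODA-LC and Its Regret Bound

We now give an algorithm for transfer-free sets, which we call **ODA-LC** (Online Dual Averaging with Local Corrections). The agents compute a common point from old information, and each adds a small correction based on its own recent signals.

In this section, translate $K$ so that $0$ is in its relative interior. Choose $r>0$ such that $K$ contains every vector of $\operatorname{span}K$ of norm at most $r$.

### A. ODA-LC

The common point is the gradient of the following potential. Gradients and Hessians are taken in the first argument.

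**Lemma 2.** For every $\varepsilon\in(0,1)$, there exist $\kappa>0$ and a smooth function $\Phi:\mathbb R^d\times[0,1]\to\mathbb R$ with the following properties. It is convex in its first argument, its partial derivatives of orders one to three are bounded, and at every point:

(a) $\Phi(z,s)\ge h(z)$, while $\Phi(0,1)\le c(K)+\varepsilon$;

(b) $\partial_s\Phi\ge\frac12\|\nabla^2\Phi\|$;

(c) $\nabla\Phi+\kappa(\nabla^2\Phi)v\in K$ whenever $\|v\|\le1$.

*Proof.* Let $\xi\in\mathbb R^d$ have density $\pi(\xi)\propto\exp(-\sqrt{1+\|\xi\|^2})$. This density is symmetric, its derivatives decay exponentially, and $\|\nabla\ln\pi\|\le1$. Let $U$ be independent of $\xi$, with a smooth density on $\mathbb R$ supported in $[0,1]$. Put $\kappa=\varepsilon/(2+\rho+\rho\,\mathbb E\|\xi\|)$. For an integer $N\ge1$, define
$$
w(z,s)=\frac{W_{\lfloor Ns\rfloor}(\sqrt Nz)}{\sqrt N},\qquad\Psi(z,s)=\mathbb E\,w(z+\kappa\xi,\ s+\kappa^2U).
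$$
By (2), $0\le w(z,s)-h(z)\le\rho\sqrt s$. For $s\in[0,2]$, the function $\Psi$ is therefore the sum of mollifications of a Lipschitz function and of a function bounded by $\rho\sqrt3$. It is smooth and convex in $z$, and its derivatives of orders one to three are bounded uniformly in $N$.

For every unit vector $e$ and every $s\in[0,1]$, the recursion (1) gives
$$
\Psi(z,s+1/N)\ge\tfrac12\big[\Psi(z+e/\sqrt N,s)+\Psi(z-e/\sqrt N,s)\big].
$$
Taylor expansion yields $\partial_s\Psi\ge\frac12\|\nabla^2\Psi\|-C_0/\sqrt N$, with $C_0$ independent of $N$. By the definition of $c(K)$, we can choose $N$ with $C_0/\sqrt N\le\kappa$ and $W_N(0)\le(c(K)+\kappa)\sqrt N$. Then $\Phi=\Psi+\kappa s$ satisfies (b).

Jensen's inequality gives $\Phi\ge h$. By (2) and Lipschitz continuity,
$$
\Phi(0,1)\le\frac{W_N(0)}{\sqrt N}+\rho\kappa+\rho\kappa\,\mathbb E\|\xi\|+\kappa\le c(K)+\varepsilon,
$$
which proves (a).

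Finally, $Y=\nabla w(z+\kappa\xi,s+\kappa^2U)$ exists and lies in $K$ almost surely, and $\nabla\Phi=\mathbb EY$. Differentiating the mollifying kernel gives
$$
\nabla\Phi+\kappa(\nabla^2\Phi)v=\mathbb E\big[Y\,(1-\langle\nabla\ln\pi(\xi),v\rangle)\big].
$$
For $\|v\|\le1$, the weight multiplying $Y$ is nonnegative and has mean one. This proves (c). $\square$

To measure how far a move by a single agent can leave $K$, define
$$
\omega(s)=\max\{\operatorname{dist}(y+sE_iv,K):\ i\in[n],\ y+v\in K,\ y-v\in K\}.
$$
Fix $\varepsilon$, take $\Phi$ and $\kappa$ from Lemma 2, and let $\Lambda\ge1$ be an upper bound on $\|\nabla^2\Phi\|$. Put $m=\lceil\Delta^2/\varepsilon^2\rceil$, and choose $\delta>0$ so that
$$
m\big(2\sqrt{n\Lambda\delta}+n\delta\big)\le\varepsilon. \tag{6}
$$
None of these parameters depends on $T$. The remaining ones are
$$
s_T=\frac{n\Lambda m}{\kappa\delta\sqrt T},\qquad\beta=\frac{\omega(s_T)}r,\qquad J=\Big\lfloor\frac T{m+\Delta}\Big\rfloor .
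$$

The algorithm runs in cycles $k=0,\dots,J-1$. Cycle $k$ consists of a *working phase* $I_k$ of $m$ rounds, followed by a *pause* $I_k'$ of $\Delta$ rounds. All agents always query the same point. Hence $g(t)=-L^{-1}\sum_iu_i(t)$ is a scaled negative gradient with $\|g(t)\|\le1$, and agent $i$ observes $E_ig(t)$. Put
$$
S_k=\sum_{t\in I_k}g(t),\qquad S_k'=\sum_{t\in I_k'}g(t),\qquad z_k=\sum_{j<k}S_j.
$$
The blocks of $S_k$ are flooded during $I_k'$, and those of $S_k'$ during $I_{k+1}$. Each message is thus one partially filled vector in $\mathbb R^d$.

*Working phase.* Every agent knows $z_k$ and computes
$$
y_k=\nabla\Phi\Big(\frac{z_k}{\sqrt T},1-\frac{km}T\Big),\qquad H_k=\nabla^2\Phi\Big(\frac{z_k}{\sqrt T},1-\frac{km}T\Big),\qquad D_k=\sum_iE_iH_kE_i.
$$
Let $Q_k$ be the orthogonal projection onto the sum of the eigenspaces of $D_k$ with eigenvalues at least $\delta$. In round $t\in I_k$, the agents query $y_k$, which lies in $K$ by Lemma 2(c), and play
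$$
x(t)=\frac{\tilde x(t)}{1+\beta},\qquad\tilde x(t)=y_k+\frac{\|H_k\|}{\sqrt T}\,Q_k\sum_{t'\in I_k,\ t'<t}g(t'). \tag{7}
$$
Since $D_k$ is block diagonal, so is $Q_k$. Agent $i$ can therefore compute its block of (7) from $z_k$ and its own signals.

*Pause.* During $I_k'$, the agents play and query $y_k'$, where $y_0'=0$ and
$$
y_{k+1}'=\Pi_K\Big(y_k'+\frac{\rho}{\Delta\sqrt J}S_k'\Big).
$$
After the last cycle they play $0$.

### B. Feasibility of ODA-LC

The next lemma is the only place where the absence of transfers is used directly.

**Lemma 3.** Let $K$ be transfer-free. Then $E_iv\in\operatorname{span}K$ whenever $y\pm v\in K$, and $\omega(s)=o(s)$ as $s\downarrow0$.

*Proof.* If $\mu\perp\operatorname{span}K$, then $F(\mu)=K$, and so $\langle\mu,E_iv\rangle=0$. This proves the first claim.

Suppose that the second claim fails. Then there are $\gamma>0$, an agent $i$, and sequences $s_j\downarrow0$ and $y_j\pm v_j\in K$ with $\operatorname{dist}(y_j+s_jE_iv_j,K)\ge\gamma s_j$. By the separation theorem, there are unit vectors $\mu_j$ such that
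$$
\langle\mu_j,E_iv_j\rangle\ge\gamma+\frac{h(\mu_j)-\langle\mu_j,y_j\rangle}{s_j}.
$$
The left side is bounded and the fraction is nonnegative. Any limit point $(\mu,y,v)$ thus satisfies $\langle\mu,y\rangle=h(\mu)$ and $\langle\mu,E_iv\rangle\ge\gamma$. Since $y\pm v\in K$, both of these points lie in $F(\mu)$. Hence $\tau(\{i\})\ge2\gamma$, a contradiction. $\square$

**Lemma 4.** If $K$ is transfer-free, then ODA-LC is admissible and $\beta=o(T^{-1/2})$.

*Proof.* The estimate on $\beta$ follows from Lemma 3. For admissibility, only the working rounds need checking. Drop the index $k$, and let $S$ be the partial sum in (7). Since $\|S\|\le m$, we can write $QS=D\nu$ with $\|\nu\|\le m/\delta$. Set
$$
v_i=\kappa H\Big(\frac{\delta\|H\|}{m\Lambda}E_i\nu\Big).
$$
The vector in parentheses has norm at most one, so $y\pm v_i\in K$ by Lemma 2(c). Moreover,
$$
\tilde x(t)=y+\frac{\|H\|}{\sqrt T}\sum_iE_iHE_i\nu=\frac1n\sum_i(y+s_TE_iv_i).
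$$
By Lemma 3, this point lies in $\operatorname{span}K$. By convexity of the distance function, it is within $\omega(s_T)=\beta r$ of $K$. Therefore $\tilde x(t)\in K+\beta K=(1+\beta)K$. $\square$

### C. Full regret analysis

Write $P_k=\sqrt T\,\Phi(z_k/\sqrt T,\,1-km/T)$ for $0\le k\le J$.

**Lemma 5.** There is a constant $C_1$, independent of $T$ and of the objectives, such that for $0\le k<J$,
$$
P_{k+1}-P_k\le\sum_{t\in I_k}\langle g(t),\tilde x(t)\rangle+\frac{\varepsilon m}{2\sqrt T}+\frac{C_1}T.
$$

*Proof.* Drop the index $k$ from $y_k$, $H_k$, $D_k$, $Q_k$ and $S_k$. Since $\|S\|\le m$, Taylor expansion and Lemma 2(b) give
$$
P_{k+1}-P_k\le\langle y,S\rangle+\frac{\langle S,HS\rangle-m\|H\|}{2\sqrt T}+\frac{C_1}T. \tag{8}
$$
Every vector $v$ satisfies $\|H^{1/2}v\|\le\sum_i\|H^{1/2}E_iv\|\le\sqrt{n\langle v,Dv\rangle}$. Applying this to $v=(I-Q)S$, we get
$$
\|H^{1/2}S\|\le\|H\|^{1/2}\|QS\|+m\sqrt{n\delta}.
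$$
Squaring and using (6) yields
$$
\langle S,HS\rangle\le\|H\|\,\|QS\|^2+\varepsilon m. \tag{9}
$$
On the other hand, expanding $\|QS\|^2$ shows that
$$
\sum_{t\in I_k}\langle g(t),\tilde x(t)\rangle=\langle y,S\rangle+\frac{\|H\|}{2\sqrt T}\Big(\|QS\|^2-\sum_{t\in I_k}\|Qg(t)\|^2\Big). \tag{10}
$$
The last sum is at most $m$. Combining (8)–(10) proves the claim. $\square$

The term $\langle S,HS\rangle$ is the cost of holding the common point fixed for $m$ rounds, and it can be of order $m^2$. By (10), the local corrections earn this cost back without any communication.

**Theorem 2.** Let $K$ be transfer-free, and let Assumptions 1–2 hold. For every fixed graph under (G1), and every fixed $B$ under (G2), ODA-LC satisfies
$$
R(T)\le L\big(c(K)+(\tfrac32+\rho)\varepsilon\big)\sqrt T+o(\sqrt T),
$$
uniformly over the objectives and graph sequences. Consequently,
$$
\lim_{T\to\infty}\frac{R^*(T)}{L\sqrt T}=c(K).
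$$

*Proof.* Fix a comparator $x^*\in K$. For $t\in I_k$, convexity and Assumption 2, both applied at $y_k$, give
$$
f_t(x(t))-f_t(x^*)\le L\langle g(t),x^*-x(t)\rangle+\frac G2\|x(t)-y_k\|^2.
$$
We have $\|x(t)-\tilde x(t)\|\le\beta\rho$ and $\|\tilde x(t)-y_k\|\le\Lambda m/\sqrt T$. The working rounds therefore contribute at most
$$
L\Big(h(z_J)-\sum_k\sum_{t\in I_k}\langle g(t),\tilde x(t)\rangle\Big)+L\beta\rho T+\frac G2\big(\beta\rho\sqrt T+\Lambda m\big)^2.
$$
The last two terms are $o(\sqrt T)$ by Lemma 4. Lemma 2(a) gives $h(z_J)\le P_J$ and $P_0\le(c(K)+\varepsilon)\sqrt T$. Summing Lemma 5 then bounds the first term by $L(c(K)+\frac32\varepsilon)\sqrt T+LC_1$.

For the pauses we use the projected gradient inequality [18]: if $y_{k+1}'=\Pi_K(y_k'+\eta S_k')$, then
$$
\sum_k\langle S_k',x^*-y_k'\rangle\le\frac{\|x^*-y_0'\|^2}{2\eta}+\frac\eta2\sum_k\|S_k'\|^2. \tag{11}
$$
Since $\|S_k'\|\le\Delta$, the pauses contribute at most $L\rho\Delta\sqrt J\le L\rho\varepsilon\sqrt T$. The rounds after the last cycle contribute at most $L\rho(m+\Delta)$. This proves the regret bound. The limit follows from (3), because $\varepsilon$ is arbitrary. $\square$

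**Remark.** The proof also works with $n=1$ and $\Delta=1$, in which case every $K$ is transfer-free. Together with (3), this shows that the centralized minimax regret is $(c(K)+o(1))L\sqrt T$.

In the setting of [1], where $\mathsf X$ has length $D_{\mathsf X}$, relation (2) gives $c(\mathsf X^n)\le D_{\mathsf X}\sqrt n/2$. The optimal leading term there depends neither on the network nor on $G$.

## V. Sets with Transfers and Their Regret Bounds

Suppose now that $K$ is not transfer-free, and let $\tau_*$ be the smallest positive value of $\tau(A)$. Under (G1), define the *coupling diameter* $\Delta_K$ to be the least $\ell$ for which the agents can be partitioned into groups $C$ satisfying
$$
\tau(C)=0\qquad\text{and}\qquad d_{\mathcal G}(i,j)\le\ell\quad\text{for all }i,j\in C.
$$
The partition with a single group shows that $\Delta_K\le\Delta$.

**Theorem 3.** Suppose that $K$ is not transfer-free, and let Assumptions 1–2 hold. Under (G1),
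$$
\frac{\tau_*}8\sqrt{1+\frac{\Delta_K}{n-1}}\le\liminf_{T\to\infty}\frac{R^*(T)}{L\sqrt T}\le\limsup_{T\to\infty}\frac{R^*(T)}{L\sqrt T}\le c(K)\sqrt{1+\Delta_K}.
$$
Under (G2), the same holds with lower bound $\frac{\tau_*}8\sqrt B$ and upper bound $c(K)\sqrt{1+nB}$.

*Proof.* For the upper bounds, take a partition attaining $\ell=\Delta_K$ under (G1). Under (G2), take a single group and $\ell=nB$. If each group is regarded as one agent, then $K$ is transfer-free. Run $\ell+1$ copies of ODA-LC for these merged agents, one on each residue class of rounds modulo $\ell+1$.

Between consecutive rounds of a copy, each agent can learn all the signals of its group. It can then compute the group's action and query point, play its own block, and obtain its own block of the gradient. Flooding between groups still takes at most $\Delta$ rounds of that copy. The total regret is at most the sum of the regrets of the copies. By Theorem 2, this sum can be made at most
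$$
(\ell+1)\,(c(K)+o(1))\,L\sqrt{T/(\ell+1)}.
$$

The lower bound under (G2) is Corollary 1, applied to a set $A$ with $\tau(A)>0$ and to $A'=[n]\setminus A$.

Under (G1), let $\ell$ be the largest value of $d_{\mathcal G}(A,[n]\setminus A)$ over the sets with $\tau(A)>0$. Corollary 1 gives the lower bound $\frac{\tau_*}8\sqrt{1+\ell}$. Now link two agents whenever their distance is at most $\ell$. Each resulting component $C$ either equals $[n]$ or is at distance greater than $\ell$ from the remaining agents. In both cases $\tau(C)=0$. Distances within a component are at most $(n-1)\ell$, so $\Delta_K\le(n-1)\ell$. $\square$

**Remark.** The upper bound under (G1) is attained, constant included. Take two scalar agents at distance $\Delta$, and let $K=\{(s,s):|s|\le1\}$. Here $W_t$ is a convex function of $z^1+z^2$, so $g=(1,1)/\sqrt2$ is optimal in (1). The central limit theorem gives $c(K)=2/\sqrt\pi$.

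During an epoch of length $\Delta+1$, consider the four objectives $-L(\sigma x^1+\sigma'x^2)/\sqrt2$ with $\sigma,\sigma'\in\{\pm1\}$. Given the past, agent 1's action depends only on $\sigma$, and agent 2's only on $\sigma'$. The two actions must agree in all four cases, so neither depends on the signs. Drawing $\sigma=\sigma'$ uniformly and independently in each epoch gives expected regret
$$
\sqrt2L\,\mathbb E|\Sigma|=(1+o(1))\,c(K)L\sqrt{(1+\Delta)T},
$$
with $\Sigma$ as in the proof of Corollary 1.

Theorems 2 and 3 together give the characterization.

**Corollary 2.** Under Assumptions 1–2, the following statements are equivalent.

(a) $K$ is transfer-free.

(b) $R^*(T)/(L\sqrt T)\to c(K)$ for every graph under (G1) and every $B$ under (G2).

(c) $\liminf_TR^*(T)/\sqrt T$ is bounded over all graphs under (G1), with relays allowed.

(d) $\liminf_TR^*(T)/\sqrt T$ is bounded over all $B$ under (G2).

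If $K$ is a polytope, they hold if and only if $K$ is a product.

*Proof.* Theorem 2 shows that (a) implies (b), which in turn implies (c) and (d). If (a) fails, Theorem 3 rules out (d). It also rules out (c): every partition in the definition of $\Delta_K$ has a group of at least two agents, and relays can place all agents arbitrarily far apart. The last claim is Lemma 1(b). $\square$

## VI. Finite-Horizon Results for Shared Budgets

We now compare a linear budget with a quadratic one at a fixed horizon. The results hold on every graph, with or without relays. For reference, linear objectives on a product need no communication at all, since the projected gradient method splits across the agents.

**Theorem 4.** Consider $n\ge2$ scalar agents under (G1), with linear objectives. The following bounds hold for every $T\ge1$.

(a) If $K=\{x\ge0:\sum_ix^i\le1\}$, then
$$
\frac L{12}\sqrt{T\min\{\Delta+1,T\}}\le R^*(T)\le L\sqrt{T\min\{\Delta+1,T\}}.
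$$

(b) If $K=\{x:\|x\|\le1\}$, then
$$
\frac L{100}\Big[\sqrt T+\Delta\ln\Big(1+\frac T\Delta\Big)\Big]\le R^*(T)\le10L\Big[\sqrt T+\Delta\ln\Big(1+\frac T\Delta\Big)\Big].
$$

*Proof.* By scaling, assume $L=1$. Let $i$ and $j$ be agents at distance $\Delta$, with coordinate vectors $e_i$ and $e_j$.

*Part (a).* For the lower bound, apply Corollary 1 with $A=\{i\}$, $A'=\{j\}$, $\ell=\Delta+1$, $\mu=(e_i+e_j)/\sqrt2$, $x=e_i$ and $x'=e_j$. For the upper bound, interleave $\Delta+1$ copies of the projected gradient method started at $0$. All past signals of a copy are known to everyone when it next acts. By (11), a copy used in $T'$ rounds has regret at most $\sqrt{T'}$. The Cauchy–Schwarz inequality completes the proof.

*Lower bound in (b).* Choosing $g\perp z$ in (1) gives $W_T(0)\ge\sqrt T$, so $R^*(T)\ge\sqrt T$.

Next, apply Theorem 1 with $\ell=\Delta$, $a=e_i/\sqrt2$ and $b=e_j/\sqrt2$. Draw $\theta$ uniformly from $[0,1]$, and let the $\zeta_k$ be conditionally independent Bernoulli variables with mean $\theta$. Then $\hat\zeta_k$ is the posterior mean of $\theta$, and
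$$
\hat\zeta_k=\frac{1+\zeta_1+\dots+\zeta_{k-1}}{k+1},\qquad\mathbb E(\theta-\hat\zeta_k)^2=\frac1{6(k+1)}.
$$
The function $\varphi(s)=h(sa+b)=\sqrt{(1+s^2)/2}$ satisfies $\varphi''\ge1/4$ on $[0,1]$. By Jensen's inequality conditional on $\theta$, the first term of (4) is at least $T\,\mathbb E\varphi(\theta)$. Hence
$$
R^*(T)\ge\sum_{t=1}^T\mathbb E\big[\varphi(\theta)-\varphi(\hat\zeta_{k(t)})\big]\ge\frac1{48}\sum_{t=1}^T\frac1{k(t)+1}.
$$
Since $k(t)+1\le(t-1+2\Delta)/\Delta$, the last expression is at least $\frac\Delta{48}\ln(1+\frac T{2\Delta})\ge\frac\Delta{96}\ln(1+\frac T\Delta)$. The bracket in (b) is therefore at most $97R^*(T)$.

*Upper bound in (b).* If $T<\Delta$, playing $0$ has regret at most $T\le\Delta\ln(1+T/\Delta)/\ln2$. Assume now that $T\ge\Delta$, and write $g(t)=-\nabla f_t$. Define
$$
\alpha=2\Delta+\sqrt T,\qquad\psi(z)=\sqrt{\alpha^2+\|z\|^2},\qquad\phi=\psi-2\Delta\ln\psi.
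$$
Since $\psi\ge2\Delta$, we have $\|\nabla\phi\|\le1-2\Delta/\psi$ and
$$
\nabla^2\phi=\frac1\psi\Big[\Big(1-\frac{2\Delta}\psi\Big)\Big(I-\frac{zz^{\top}}{\psi^2}\Big)+\frac{2\Delta}\psi\,\frac{zz^\top}{\psi^2}\Big]\preceq\frac I\psi .
$$
Use epochs of length $\Delta$, and run separate copies of the following rule on the odd and the even epochs. At the start of an epoch, every agent knows the sum $z$ of $g(t)$ over the earlier epochs of the same copy. The agents play
$$
x(t)=\nabla\phi(z)+\frac2{\psi(z)}\sum_{t'<t}g(t'),
$$
where the sum runs over the current epoch. Each coordinate can be computed locally, and $\|x(t)\|\le1$.

Let $S$ be the sum of $g(t)$ over the epoch. Since $\|S\|\le\Delta$, we have $\psi\ge\psi(z)/2$ on the segment from $z$ to $z+S$. Expanding $\|S\|^2$ as in (10), we obtain
$$
\phi(z+S)-\phi(z)\le\langle\nabla\phi(z),S\rangle+\frac{\|S\|^2}{\psi(z)}=\sum_t\langle g(t),x(t)\rangle+\frac{\sum_t\|g(t)\|^2}{\psi(z)}.
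$$
Summing over epochs, a copy with final sum $z$ has regret at most
$$
\|z\|-\phi(z)+\phi(0)+\frac T\alpha\le\alpha+\frac T\alpha+2\Delta\ln\frac{\psi(z)}\alpha\le2\sqrt T+2\Delta+2\Delta\ln\Big(1+\frac T\Delta\Big).
$$
Adding the two copies and using $\ln(1+T/\Delta)\ge\ln2$ gives the result. $\square$

On the ball, the network term is dominated by $\sqrt T$ once $T$ exceeds $\Delta^2$ by a polylogarithmic factor. No single polynomial threshold works for all transfer-free sets.

**Corollary 3.** Let $q\ge2$ and $K=\{x\in\mathbb R^2:|x^1+x^2|^q+|x^1-x^2|^q\le1\}$, which is strictly convex. There is $c_q>0$ such that, for two scalar agents at distance $\Delta$ under (G1) and all $T\ge\Delta$,
$$
R^*(T)\ge c_qL\sqrt T\,\big(\Delta^q/T\big)^{1/(2q-2)}.
$$

*Proof.* Let $p=q/(q-1)$, so that $h(z)=\frac12\|(z^1+z^2,\,z^1-z^2)\|_p$. Apply Theorem 1 with $\ell=\Delta$, $a=e_1/\sqrt5$, $b=e_2/\sqrt5$ and $\zeta_k=1+\sigma_k$. This gives
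$$
\sqrt5\,R^*(T)/L\ge\mathbb E\|(T+\Sigma/2,\ \Sigma/2)\|_p-T.
$$
For $X>0$ and $|Y|\le X$, concavity of $s\mapsto(1+s)^{1/p}$ gives $\|(X,Y)\|_p\ge X+(2^{1/p}-1)|Y|^pX^{1-p}$. Since $|\Sigma|\le T$ and $\mathbb E\Sigma=0$, the right side above is at least a positive constant times $T^{1-p}\,\mathbb E|\Sigma|^p$. By (5), this is at least a positive constant times $T^{1-p}(\Delta T)^{p/2}$, which is the stated bound. $\square$

## VII. Conclusion

For smooth convex objectives, with a known horizon and delay bound, the regret in the model of [1] can be lowered asymptotically to the centralized minimax value. When feasibility is required in every round, this remains possible on all networks exactly for the transfer-free sets. Strictly convex shared constraints preserve this property, while every polytope other than a product forces the square root of a communication delay into the leading term.

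The bounds of Theorem 3 differ by a factor depending on $K$ and $n$, and the exact constant for a general set with transfers remains open. We have also not addressed the cost of computing the potential in Lemma 2.
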